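\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\algtext*{EndFor}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\proj}{\operatorname{Proj}_\Theta}
\newcommand{\err}{\operatorname{err}}
\newcommand{\publish}{f_{\mathrm{publish}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Perfect Unlearning:\\ An Exponential Separation for Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deletion algorithm can be asked to make its published model indistinguishable from retraining, or to do the same for its entire state. The second requirement is called \emph{perfect} unlearning. We prove that, under adaptive requests, it is exponentially more expensive, even for well-conditioned strongly convex losses in logarithmic dimension. On datasets of about $n$ records, a secret state of $O(\log n)$ vectors suffices to maintain error $1/n$ through arbitrarily many additions and deletions, with $\mathrm{polylog}(n)$ gradient computations per update. Every perfect algorithm with this error needs $n^{\Omega(1)}$, regardless of its memory and training time. We prove stronger bounds when the guarantee must hold against an observer of the previous state. In that setting, exact unlearning of high-dimensional Lipschitz convex losses is, up to a constant factor, as expensive as retraining from scratch.
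\end{abstract}

\section{Introduction}

When a user withdraws her data, the models trained on it should stop reflecting it. Retraining achieves this, but is too slow to repeat for every request. Machine unlearning \cite{CY15,GGVZ19} asks for a cheaper update whose result is statistically indistinguishable from retraining.

Which result should be compared? Neel, Roth, and Sharifi-Malvajerdi \cite{NRS21} distinguished two answers. We may compare only the published model, and let the algorithm keep a \emph{secret state}. Or we may compare everything the algorithm saves, which they called \emph{perfect} unlearning. The first satisfies an auditor who examines the model. The second also satisfies one who examines the server.

Neel et al.\ obtained better algorithms with secret state, but did not show that it was needed. Later work suggested that it might not be: several algorithms without secret state match or improve on their guarantees \cite{UMR21,CS23,CWCL24}. It is therefore natural to hope that perfect unlearning can always be demanded at little extra cost. We show that it cannot, once requests may depend on published models.

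\subsection{Our Results and Techniques}

We work in the setting of \cite{NRS21}: convex empirical risk minimization, an unbounded sequence of additions and deletions, and cost measured in gradient computations. Requests are adaptive in the sense of Gupta et al.\ \cite{GJN21}. Our target is error $1/n$, the statistical rate for strongly convex losses.

\begin{theorem}[Separation]\label{thm:main}
Consider $\frac12$-strongly convex, $\frac32$-smooth, $2$-Lipschitz losses on the unit ball in dimension $d=\lceil 24\ln n\rceil$. Let $\delta=1/n$ and $1/\ln n\le\epsilon\le1$.
\begin{enumerate}
\item There is an $(\epsilon,\delta)$-unlearning algorithm with error $1/n$ that computes $\mathrm{polylog}(n)$ gradients per update in the worst case.
\item Every $(\epsilon,\delta)$-perfect unlearning algorithm with error $1/n$ has expected cost $n^{\Omega(1)}$ per update. For $\epsilon=1/\ln n$, its cost is $\Omega(n^{1/7}/\log n)$.
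\end{enumerate}
\end{theorem}

The two parts have the same losses, parameters, and requester, and the requester sees only published models. They differ only in the object that must resemble retraining.

Our algorithm keeps a hierarchy of checkpoints, each holding a recent approximate minimizer and an estimate of the gradient there. The top checkpoint is refreshed by a slow scan of the data. Each lower one is refreshed twice as often as its parent, by sampling gradient differences. The published model is a noisy gradient step from the bottom checkpoint. With $q\le\sqrt n$ gradients per update, the error is $\tilde O(d/(\epsilon^2nq^2))$. In particular, $\tilde O(\sqrt n)$ gradients achieve the error $\tilde O(d/(\epsilon^2n^2))$ for which perturbed gradient descent \cite{NRS21} uses a full pass.

This algorithm reuses one random estimate for many releases. The lower bound shows that perfect unlearning prevents such reuse. Our requester writes one bit of each release into the update sequence, by adding and then deleting one of two marker records. A perfect algorithm must forget these bits, so its \emph{whole future} is only weakly dependent on them. Averaging the bits therefore gives a statistic that takes almost the same value in independent executions. We arrange for this statistic to reveal the sign of the mean of $n/2$ hidden bits, and prove that so reproducible an estimator must read many of them. The main difficulty is that the estimator can use its input as a source of shared randomness, so no single product distribution is hard. We instead build the input through a sequence of executions, slowly changing the bias of the bits that remain unread.

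Finally, we study \emph{robust} unlearning, where the guarantee must hold given the previous state. Here the error at a fixed budget does not even tend to zero with $n$. Neel et al.\ asked what perfect unlearning can achieve without strong convexity. For exact robust algorithms and general Lipschitz convex losses, we show that retraining is already optimal.

Two limitations should be kept in mind. We do not know the optimal exponent in Theorem~\ref{thm:main}. Our proof also uses adaptivity, and does not separate the two notions for update sequences fixed in advance.

\subsection{Related Work}

The closest works are \cite{NRS21}, which introduced the distinction we study, and \cite{GJN21}, whose definition of adaptive requests we use. Ullah et al.\ \cite{UMR21} give exact unlearning of the entire state for non-adaptive requests. Chourasia and Shah \cite{CS23} and Chien et al.\ \cite{CWCL24} avoid secret state using noisy gradient descent. The former also observe that secret state can leak deleted information over many releases. Our algorithm's guarantee, like that of \cite{NRS21}, concerns one release at a time.

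Newton-type methods \cite{GGHM20,SAKS21,KX26,SZZM26} handle a bounded number of deletions. Van Waerebeke et al.\ prove complexity bounds for a single deletion request \cite{VLNS25} and apply variance reduction to it \cite{VLS26}. Regehr et al.\ \cite{RKL26} study the optimal statistical error. We know of no earlier superpolynomial separation between perfect and secret-state unlearning. Beimel et al.\ \cite{BKM22} separate adaptive from oblivious adversaries for dynamic problems, whereas we hold the adversary fixed.

Our algorithm combines variance reduction \cite{JZ13}, arranged in levels as in \cite{AFKT21}, with background rebuilding \cite{Ove83}. Our estimation lemma is related to the lower bound of Goldreich, Goldwasser, and Ron \cite{GGR13} for pseudodeterministic estimation of a mean, which requires executions to agree exactly. With shared randomness, agreement is much easier \cite{ILPS22}. Each step of our argument uses the Chapman--Robbins change of measure \cite{CR51}, and our variance recursion is familiar from the theory of mixing sequences. Robust deletion was proposed by Ginart et al.\ \cite{GGVZ19}. Our bounds for it are in the spirit of the connection between strong history independence and canonical representations \cite{HHM05}, and use hidden random directions as in \cite{WS16}.

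\subsection{Summary of Results}

Table~\ref{table} lists our bounds. Its last column gives the cost of reaching the statistical rate, which is $1/n$ with strong convexity and $1/\sqrt n$ without it.

\begin{table}[h]
\centering
\def\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
unlearning & loss & theorem & error at cost $q$ & cost of statistical rate\\
\hline
secret state & SC, smooth & \ref{thm:upper} & $\tilde O(d/(nq^2))$ & $\tilde O(\sqrt d)$\\
perfect & SC, smooth & \ref{thm:lower} & $\tilde\Omega(n^{-2/3}q^{-7/3})$ & $\tilde\Omega(n^{1/7})$\\
\hline
robust & SC, smooth & \ref{thm:robust} & $\Omega(q^{-4})$ & $\Omega(n^{1/4})$\\
robust & C, smooth & \ref{thm:robust} & $\Omega(q^{-1})$ & $\Omega(\sqrt n)$\\
exact robust & C & \ref{thm:retrain} & $\Theta(q^{-1/2})$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{SC: strongly convex with constant condition number; C: convex. The first four rows take $\epsilon=1/\ln n$ and $\delta=1/n$. The theorems give the ranges of $q$ and $d$.}
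\label{table}
\end{table}

\section{Model and Preliminaries}

Let $\Z$ be a countably infinite ordered set of records. A dataset is a finite subset of $\Z$, and an update $u$ adds or deletes one record. We write $\D_i=\D_{i-1}\circ u_i$, and assume that $n/2\le|\D_i|\le2n$ throughout, for a known and sufficiently large $n$.

A learning algorithm produces a state $s_0=\A(\D_0)$. An update algorithm produces $s_i=\R_\A(\D_{i-1},u_i,s_{i-1})$. The model $\tilde\theta_i=\publish(s_i)\in\Theta$ is then released. All three maps may use fresh coins and the index $i$. Anything saved between updates, including randomness, is part of the state. A \emph{requester} chooses each update after seeing the earlier releases.

\begin{definition}[Indistinguishability]
Distributions $P$ and $P'$ are $(\epsilon,\delta)$-indistinguishable if $P(S)\le e^\epsilon P'(S)+\delta$ and $P'(S)\le e^\epsilon P(S)+\delta$ for every event $S$.
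\end{definition}

\begin{definition}[Unlearning and perfect unlearning]\label{def:unlearn}
$\R_\A$ is an \emph{$(\epsilon,\delta)$-unlearning} algorithm if the following holds for every $\D_0$, requester, and $i\ge1$. With probability at least $1-\delta$ over $u_{\le i}$, the law of $\tilde\theta_i$ given $u_{\le i}$ is $(\epsilon,\delta)$-indistinguishable from that of $\publish(\A(\D_i))$. It is \emph{perfect} if the same holds for $s_i$ and $\A(\D_i)$.
\end{definition}

The quantifiers are those of \cite{GJN21}, and the two-sided comparison is that of \cite{NRS21}. The perfect algorithms of \cite{NRS21} save only the published model. We allow any state, which strengthens the lower bound.

\begin{definition}[Robust unlearning]
$\R_\A$ is \emph{$(\epsilon,\delta)$-robust} if the following holds for every $\D_0$, fixed update sequence, and $i\ge1$. With probability at least $1-\delta$ over $s_{i-1}$, the law of $s_i$ given $s_{i-1}$ is $(\epsilon,\delta)$-indistinguishable from that of $\A(\D_i)$. It is \emph{exact robust} if $\epsilon=\delta=0$.
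\end{definition}

\subsection{Learning Framework: ERM}

The model space $\Theta\subset\mathbb R^d$ is compact and convex. Each record $z$ has a convex loss $f_z:\mathbb R^d\to\mathbb R$, and $f_\D$ is the average loss over $\D$. We write $\theta_i^*$ for a minimizer of $f_{\D_i}$ over $\Theta$.

Algorithms learn about losses only through \emph{queries}. A query names a record that has appeared in the dataset and a point $\theta\in\Theta$. It returns $f_z(\theta)$ and $\nabla f_z(\theta)$, or the subgradient of least norm if $f_z$ is not differentiable. All guarantees must hold for every assignment of losses from the stated class to records.

\begin{definition}[Error and cost]
An algorithm has \emph{error} $\alpha$ if $\E[f_{\D_i}(\tilde\theta_i)-f_{\D_i}(\theta^*_i)]\le\alpha$ for every $\D_0$, requester, and $i$. It has \emph{expected} (or \emph{worst-case}) \emph{cost} $q$ if in all these cases the $i$th update, including publishing, makes at most $q$ queries in expectation (or always).
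\end{definition}

Neither bound may depend on $i$, as in the \emph{strong} unlearning algorithms of \cite{NRS21}.

\subsection{Strong Convexity and Sensitivity}

We call $f_z$ $L$-Lipschitz if its subgradients on $\Theta$ have norm at most $L$. The following facts are standard; see \cite{NRS21} for the first and \cite{Nes04} for the second. The third follows from $m\|\theta-\theta'\|\le\|\nabla f_z(\theta)-\nabla f_z(\theta')\|$.

\begin{fact}\label{fact:convex}
Let all losses be $m$-strongly convex, $M$-smooth, and $L$-Lipschitz. Put
\[
\kappa=\frac Mm,\qquad \eta=\frac2{M+m},\qquad \gamma=1-\eta m,\qquad \zeta=\frac{4L}{mn}.
\]
Then (i) $\|\theta_i^*-\theta^*_{i-1}\|\le\zeta$; (ii) the map $\theta\mapsto\theta-\eta\nabla f_\D(\theta)$ is $\gamma$-Lipschitz, and $1/(1-\gamma)\le\kappa$; (iii) $\Theta$ has diameter at most $2L/m$.
\end{fact}

\section{Perturbed Multilevel Descent}\label{sec:upper}

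Write $G_i(\theta)=\sum_{z\in\D_i}\nabla f_z(\theta)$. A \emph{tracked pair} $(x,g)$ consists of a point $x$ and an estimate $g$ of $G_i(x)$. When a record $z$ is added or deleted, we add $\nabla f_z(x)$ to $g$ or subtract it. This costs one query and leaves
\[
\err(x,g)=\frac{2}{mn}\|g-G_i(x)\|
\]
unchanged. Note that $g/|\D_i|$ is within $m\cdot\err(x,g)$ of $\nabla f_{\D_i}(x)$.

Fix a batch size $B$, and let $J$ be the least integer with $2^J(B-1)\ge2n$. Two routines produce a tracked pair at a new point $y$. Both run in the background while updates arrive.

\begin{itemize}
\item $\textsc{Sample}_j(x,g,y)$ runs for $2^j$ updates. After each, it draws $B$ independent uniform records $z$ from the current dataset $\D_i$. For each draw it forms the tracked pair
\[
\bigl(y,\ g+|\D_i|(\nabla f_z(y)-\nabla f_z(x))\bigr).
\]
It returns the average of these pairs. They share the point $y$, so we store only their sum and count, and track them all with one query.
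\item $\textsc{Scan}(y)$ runs for $2^J$ updates. It moves a pointer through $\Z$, passing $B$ present records per update (or all that remain), and maintains the exact sum of $\nabla f_z(y)$ over the present records behind the pointer. Each update adds at most one record ahead of the pointer, so the scan finishes in time and returns a pair with error zero.
\end{itemize}

The state holds one tracked pair, called a \emph{checkpoint}, for each level $j=0,\dots,J$. Let $K=\lceil\kappa\ln n\rceil+1$, and fix $\theta_0\in\Theta$. The update algorithm $\R_\A$ runs jobs back to back at every level. A job at level $j$ lasts $K2^j$ updates.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State Obtain $x$ by $K$ steps of projected gradient descent on $f_\D$ from $\theta_0$, with step size $\eta$.
\State Set every checkpoint to $(x,\sum_{z\in\D}\nabla f_z(x))$.
\end{algorithmic}
\caption{$\A$: \textbf{Learning} for Perturbed Multilevel Descent}\label{alg:learn}
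\end{algorithm}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State If $j<J$, take a tracked copy $(x,g)$ of checkpoint $j+1$ and set $y_1=x$. If $j=J$, set $y_1=\theta_0$.
\For{$k=1,\dots,K$}
\State Obtain $(y_k,g_k)$ from $\textsc{Sample}_j(x,g,y_k)$ if $j<J$, and from $\textsc{Scan}(y_k)$ if $j=J$.
\State $y_{k+1}=\proj(y_k-\eta g_k/|\D_i|)$ \Comment{$i$ is the current time}
\EndFor
\State Replace checkpoint $j$ by $(y_K,g_K)$.
\end{algorithmic}
\caption{$\R_\A$: one \textbf{Unlearning} job at level $j$}\label{alg:job}
\end{algorithm}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State Let $(x,g)$ be checkpoint $0$, and put $p_i=x-\eta g/|\D_i|$.
\State Output $\proj(p_i+Z)$, where $Z\sim\mathcal N(0,\sigma^2I_d)$.
\end{algorithmic}
\caption{$\publish$: Publishing function}\label{alg:publish}
\end{algorithm}

\begin{theorem}[Unlearning with Secret State]\label{thm:upper}
Let the losses be as in Fact~\ref{fact:convex}, and let $0<\epsilon\le1$ and $0<\delta\le1/2$. Suppose that $C\kappa^2\ln(n/\delta)\le B\le\sqrt n$, where $C$ is a large absolute constant. For a suitable $\sigma$, Algorithms~\ref{alg:learn}--\ref{alg:publish} satisfy:
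\begin{enumerate}
\item Unlearning: $\R_\A$ is an $(\epsilon,\delta)$-unlearning algorithm.
\item Accuracy: the error is
\[
O\left(\frac{\kappa^5L^2d\log^4(n/\delta)}{m\,\epsilon^2nB^2}\right).
\]
\item Computation: the worst-case cost is $O(B\log n)$. The state consists of $O(\log n)$ vectors and counters and one pointer. No record is queried after the update that deletes it.
\end{enumerate}
\end{theorem}

\begin{proof}
Each level makes at most $2B+3$ queries per update and stores $O(1)$ vectors. This proves the third claim. For the others, set
\[
\beta=\min\{\delta^2/6,\ n^{-2}\},\qquad \ell=\ln(2JK/\beta),\qquad
\rho=\frac{1728\,\kappa K\zeta\sqrt{\ell n}}B,\qquad \Delta=\rho+2K\zeta .
\]
Here $\ell=O(\log(n/\delta))$.

\emph{Sampling error.} Each estimate formed by $\textsc{Sample}_j(x,g,y)$ differs from the true sum by the error vector of $(x,g)$ plus a term of norm at most $4nM\|x-y\|$. These terms are martingale differences for any requester, because each record is drawn after the current update is known. By Lemma~\ref{lem:tools}(a), with probability at least $1-2e^{-\ell}$ the returned pair has error at most
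\begin{equation}\label{eq:sample}
\err(x,g)+8\kappa\|x-y\|\sqrt{\frac{2\ell}{B2^j}}.
\end{equation}
Fix a time $i$. Checkpoint $0$ at that time descends from at most one job per level, and $i$ determines which jobs these are. With probability at least $1-\beta$, the bound \eqref{eq:sample} holds for all of their at most $JK$ calls to \textsc{Sample}. Call this event $\mathcal G$.

\emph{Checkpoints are accurate.} Define
\[
\rho_j=8\kappa\,(3\rho+11K2^j\zeta)\sqrt{\frac{2\ell}{B2^j}}.
\]
Since $2^J\le8n/B$ and $C$ is large,
\[
\sum_{j<J}\rho_j\le 8\kappa\sqrt{2\ell/B}\,\bigl(11\rho+27K\zeta2^{J/2}\bigr)\le\frac\rho2+\frac\rho2 .
\]
We show by downward induction that, on $\mathcal G$, the level-$j$ checkpoint in this chain has two properties. Its error is at most $\sum_{j\le j'<J}\rho_{j'}\le\rho$. When it is installed, its point is within $\rho+K2^j\zeta$ of the current minimizer. The checkpoints made by $\A$ have both properties, since $\gamma^{K-1}\cdot2L/m\le\zeta$.

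Consider a job at level $j$. Let $a_k$ be the distance from $y_k$ to the minimizer at the end of the $k$th call. If the first $k$ pairs have error at most $\rho$, then Fact~\ref{fact:convex} gives $a_{k+1}\le\gamma a_k+(1-\gamma)\rho+2^j\zeta$, and so
\begin{equation}\label{eq:descent}
a_{k+1}\le\gamma^ka_1+\rho+\kappa2^j\zeta .
\end{equation}
For $j=J$ all errors are zero. For $j<J$, the parent checkpoint was installed fewer than $K2^{j+1}$ updates before the job began. Its point $x$ therefore stays within $\rho+5K2^j\zeta$ of the minimizer throughout the job. This also bounds $a_1$. If the pairs before the $k$th have error at most $\rho$, then \eqref{eq:descent} gives
\[
\|y_k-x\|\le3\rho+11K2^j\zeta,
\]
and \eqref{eq:sample} gives $\err(y_k,g_k)\le\err(x,g)+\rho_j\le\rho$. Induction on $k$ proves the first property. At every level, \eqref{eq:descent} then gives $a_K\le\zeta+\rho+\kappa2^j\zeta\le\rho+K2^j\zeta$, which is the second.

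Checkpoint $0$ is fewer than $K$ updates old, so its point is within $\Delta$ of $\theta_i^*$. Put $p_i^*=\theta_i^*-\eta\nabla f_{\D_i}(\theta_i^*)$. On $\mathcal G$,
\begin{equation}\label{eq:close}
\|p_i-p_i^*\|\le\gamma\Delta+(1-\gamma)\rho\le\Delta .
\end{equation}

\emph{Unlearning.} The corresponding point for $\A(\D_i)$ is deterministic and also satisfies \eqref{eq:close}. Take $\sigma=4\Delta\sqrt{2\ln(2/\delta)}/\epsilon$. By Lemma~\ref{lem:tools}(b), every state satisfying \eqref{eq:close} gives a release that is $(\epsilon,\delta/2)$-indistinguishable from $\publish(\A(\D_i))$. By Markov's inequality, $\Pr[\neg\mathcal G\mid u_{\le i}]\le\delta/6$ with probability at least $1-\delta$. Averaging over the state given $u_{\le i}$ proves the first claim.

\emph{Accuracy.} We have $\theta_i^*=\proj(p_i^*)$. Write $e=\tilde\theta_i-\theta_i^*$ and $e'=p_i+Z-p_i^*$, so that $\|e\|\le\|e'\|$. The optimality condition for the projection defining $\tilde\theta_i$ reads $\eta\ip{\nabla f_{\D_i}(\theta_i^*)}{e}+\|e\|^2\le\ip{e'}{e}$. Since $M/2\le1/\eta\le M$, smoothness gives
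\[
f_{\D_i}(\tilde\theta_i)-f_{\D_i}(\theta_i^*)\le\ip{\nabla f_{\D_i}(\theta_i^*)}{e}+\frac M2\|e\|^2\le M\|e'\|^2 .
\]
The error is thus at most $M(\Delta^2+d\sigma^2)+2\beta L^2/m$. Substituting the parameters proves the second claim.
\end{proof}

\section{A Lower Bound for Perfect Unlearning}\label{sec:lower}

Define
\[
a=-\log_2\left(1-\tfrac12e^{-2\epsilon}\right).
\]
For $0\le\epsilon\le1$ we have $1/10\le a\le1$, and $a=1-O(\epsilon)$.

\begin{theorem}[Cost of Perfect Unlearning]\label{thm:lower}
Let $d\ge24\ln n$, $\epsilon\le1$, $\delta\le1/n$, and $1\le q\le\sqrt n$. Consider $\frac12$-strongly convex, $\frac32$-smooth, $2$-Lipschitz losses on the unit ball. Every $(\epsilon,\delta)$-perfect unlearning algorithm with expected cost $q$ has error
\[
\alpha=\Omega\left(n^{-\frac2{2+a}}\,(q\ln n)^{-\frac{4+3a}{2+a}}\right).
\]
\end{theorem}

In particular, error $1/n$ requires $q=\Omega(n^{a/(4+3a)}/\log n)$. Together with Theorem~\ref{thm:upper} for $B=\mathrm{polylog}(n)$, this proves Theorem~\ref{thm:main}.

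\subsection{Estimators with Low Variance}

For $b\in\{-1,1\}^N$, write $\bar b$ for the mean of its entries. In the next lemma, expectation and variance are over the estimator's coins alone.

\begin{lemma}\label{lem:estimate}
Let $H$ be a randomized algorithm that adaptively reads at most $Q$ entries of $b$ and outputs a number in $[0,1]$. Suppose that $\Var H(b)\le\tau^2$ for every $b$, that $\E H(b)\le1/5$ whenever $\bar b\le-\mu$, and that $\E H(b)\ge4/5$ whenever $\bar b\ge\mu$. If
\[
0<\mu\le1/8,\qquad \mu^2N\ge10,\qquad \lceil6\mu\sqrt Q\rceil\,Q\le N/6,
\]
then $\tau\mu\sqrt Q\ge1/40$.
\end{lemma}

\begin{proof}
Put $R=\lceil6\mu\sqrt Q\rceil$, $h=6\mu/R$, and $p_k=-2\mu+kh$ for $0\le k\le R$. Then $|p_k|\le1/2$ and $Qh^2\le1$.

We execute $H$ a total of $R+1$ times, with independent coins, on one input that we generate as it is read. An entry first read in execution $k$ is drawn independently with mean $p_k$, and keeps its value from then on. Let $H_k$ be the output of execution $k$.

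\emph{The endpoints differ.} Execution $0$ is distributed as a run on independent entries of mean $-2\mu$. By Chebyshev's inequality such an input has $\bar b\le-\mu$ with probability at least $9/10$. Hence $\E H_0\le3/10$.

For execution $R$, we may first draw all unread entries with mean $p_R=4\mu$, and then run $H$ with fresh coins. At most $RQ\le N/6$ entries were drawn earlier, each with mean at least $-2\mu$. The $N$ conditional means therefore sum to at least $3\mu N$. The deviations from these means are martingale differences with variance at most one. Thus $\bar b\ge\mu$ with probability at least $9/10$, and $\E H_R\ge7/10$.

\emph{Consecutive executions nearly agree.} Fix $k<R$. Let $\E'$ refer to the modified process in which execution $k+1$ draws its new entries with mean $p_k$. Condition on the entries read before execution $k$. In the modified process, executions $k$ and $k+1$ are then independent runs on one common input, whose remaining entries are independent with mean $p_k$. The variance bound holds for every input, so
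\[
\E'[H_{k+1}-H_k]=0,\qquad \E'[(H_{k+1}-H_k)^2]\le2\tau^2 .
\]
Let $\Lambda$ be the likelihood ratio of the original process to the modified one, through execution $k+1$. It is a product of at most $Q$ factors, one for each new entry. Given the past, each factor has mean $1$ and second moment $1+h^2/(1-p_k^2)$. Hence
\[
\E'[(\Lambda-1)^2]\le(1+4h^2/3)^Q-1\le3Qh^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E[H_{k+1}-H_k]=\E'[(\Lambda-1)(H_{k+1}-H_k)]\le\sqrt6\,\tau h\sqrt Q .
\]
Summing over $k$ gives $2/5\le6\sqrt6\,\tau\mu\sqrt Q$, which implies the lemma.
\end{proof}

\subsection{The Losses and the Requester}\label{sec:instance}

Let $N=\lfloor n/2\rfloor$, let $T\le n/4$ be a positive integer, and put $n'=n+N+T$ and $r=T/n'$. Fix a smooth function $\psi$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/4,\infty)$. For a unit vector $v$, define
\[
\phi(\theta)=\lambda r\,\ip{v}{\theta-rv}\;\psi\left(\frac{\|\theta-rv\|^2}{r^2}\right).
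\]
The operator norm of its Hessian is $O(\lambda)$, uniformly in $r$ and $d$. We fix an absolute constant $0<\lambda\le1/4$ that makes this norm at most $1/2$. There are four kinds of records:
\[
\begin{array}{ll}
\text{$n$ \emph{blanks} and two \emph{markers} $z^0,z^1$:}&\frac12\|\theta\|^2,\\[2pt]
\text{$N$ \emph{bit records}, indexed by $k$:}&\frac12\|\theta\|^2-b_k\phi(\theta),\\[2pt]
\text{$T$ \emph{keys}:}&\frac12\|\theta\|^2-\ip v\theta .
\end{array}
\]
For $b\in[-1,1]^N$, these losses belong to the class in Theorem~\ref{thm:lower}. Let $\D^*$ contain all the records except the markers. Since $\nabla\phi=\lambda rv$ within distance $r/4$ of $rv$, the minimizer of $f_{\D^*}$ is
\begin{equation}\label{eq:min}
\left(1+\frac{\lambda N}{n'}\,\bar b\right)rv .
\end{equation}

The initial dataset consists of the blanks. The requester proceeds in three phases.
\begin{enumerate}
\item Add the bit records.
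\item Add the keys.
\item Set $Y_0=0$. In each round $t=1,\dots,T$, add the marker $z^{Y_{t-1}}$ and then delete it. Let $Y_t=1$ if the model $\tilde\theta$ released after this deletion has $\ip v{\tilde\theta}>r$, and let $Y_t=0$ otherwise.
\end{enumerate}

The bits are hidden until the keys arrive. Indeed, $\phi$ is supported inside the cone
\[
U_v=\{\theta:\ip v\theta>\|\theta\|/2\}.
\]
When $b=0$, the first phase does not depend on $v$. By Lemma~\ref{lem:tools}(c), a fixed point lies in $U_v$ with probability at most $e^{-d/8}\le n^{-3}$ for uniform $v$. For any algorithm with expected cost at most $n$, we can therefore fix $v$ so that
\begin{equation}\label{eq:hidden}
\E[\text{number of queries in $U_v$ during phase 1, when $b=0$}]\le1/n .
\end{equation}
The execution does not depend on $b$ until it queries $U_v$. So for \emph{every} $b$, the probability of such a query in phase 1 is at most $1/n$.

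\subsection{Perfect Unlearning Forces Low Variance}

The following lemma is the only place where we use the unlearning guarantee. Let $\bar Y$ be the mean of $Y_1,\dots,Y_T$.

\begin{lemma}\label{lem:variance}
Suppose that the algorithm is $(\epsilon,\delta)$-perfect with $\epsilon\le1$ and $\delta\le1/n$, and that $T$ is a power of two. Then $\Var\bar Y\le60\,T^{-a}$ for every $b$.
\end{lemma}

\begin{proof}
Fix $t$, and write $P=(Y_1,\dots,Y_{t-1})$ and $F=(Y_t,\dots,Y_T)$. At the end of round $t$ the dataset is $\D^*$, and conditioning on the update sequence is the same as conditioning on $P$. The vector $F$ is generated from the state at that moment by a randomized map that does not depend on $P$. Let $\nu$ be the law obtained by applying this map to $\A(\D^*)$.

Post-processing preserves indistinguishability. So with probability at least $1-\delta$ over $P$, the law of $F$ given $P$ is $(\epsilon,\delta)$-indistinguishable from $\nu$. Call such values of $P$ good.

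Let $X=X(P)$ and $X'=X'(F)$ take values in $[0,1]$, and put
\[
W(P,F)=\bigl(X-X'-\E[X-X']\bigr)^2\in[0,4].
\]
Let $\tilde F$ be an independent copy of $F$. For a good value $p$, we have
\[
\E\,W(p,\tilde F)\le e^\epsilon\,\E_{\nu}W(p,\cdot)+8\delta,\qquad
\E_\nu W(p,\cdot)\le e^\epsilon\,\E[W\mid P=p]+4\delta .
\]
The first bound holds because the law of $\tilde F$ is the mixture of the conditional laws of $F$. Together they give $\E[W\mid P=p]\ge e^{-2\epsilon}\E\,W(p,\tilde F)-12\delta$. We average over $p$, losing at most $4\delta$ for the bad values, to obtain
\[
\Var(X-X')\ge e^{-2\epsilon}(\Var X+\Var X')-16\delta .
\]
The parallelogram identity now gives
\[
\Var\frac{X+X'}2\le2^{-a}\cdot\frac{\Var X+\Var X'}2+4\delta .
\]

Let $V_k$ be the largest variance of an average of $2^k$ consecutive $Y_t$'s. Taking $X$ and $X'$ to be the averages of the two halves of a block shows that $V_{k+1}\le2^{-a}V_k+4\delta$. Since $V_0\le1/4$ and $\delta\le T^{-a}$,
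\[
\Var\bar Y\le T^{-a}/4+8e^{2\epsilon}\delta\le60\,T^{-a}.\qedhere
\]
\end{proof}

\begin{remark}
A guarantee for the published model alone controls the law of $Y_t$ given $P$, but not the law of $F$. This is why the algorithm of Section~\ref{sec:upper} escapes the lemma. A long run of its releases shares one random error, which is hidden by the noise in each release but does not average out.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q'=q\ln n$, and let $T$ be the largest power of two such that
\begin{equation}\label{eq:T}
T^{1+a/2}\le c_0\,n/q',
\end{equation}
where $c_0$ is a small absolute constant. For $b\in\{-1,1\}^N$, write $\varphi(b)=\E\bar Y$.

We build an estimator by simulating the interaction. Answering a query requires at most one entry of $b$, and requires none if the query lies outside $U_v$. We abort with output $0$ if phase 1 queries $U_v$, or if the remaining $3T$ updates attempt more than $60Tq$ queries. Otherwise we output $\bar Y$. For every $b$, the probability of aborting is at most $1/n+1/20$. By Lemma~\ref{lem:variance} and Chebyshev's inequality, the output is within $\sqrt{600\,T^{-a}}$ of $\varphi(b)$ with probability at least $4/5$.

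Let $H$ be the median of $O(\log n)$ independent simulations, enough to raise this probability to $1-1/n$. For an absolute constant $C_1\ge1$, the estimator $H$ reads at most $Q=\lceil C_1Tq'\rceil$ entries and satisfies
\[
\E[(H(b)-\varphi(b))^2]\le\tau^2:=601\,T^{-a}\quad\text{for every }b .
\]
Since $n$ is large, $\tau\le1/10$. Set
\[
\mu=\frac1{50\,\tau\sqrt Q},\qquad\text{so that}\qquad \mu^2=\Theta(T^{a-1}/q').
\]
The three numerical conditions of Lemma~\ref{lem:estimate} hold when $c_0$ is small enough. We have $\mu\le1/50$. By \eqref{eq:T}, we have $\mu^2N=\Omega(T^{3a/2}/c_0)$ and $\lceil6\mu\sqrt Q\rceil Q=O(T^{1+a/2}q')=O(c_0n)$.

Suppose that $\alpha\le(\lambda r\mu)^2/1000$. If $\bar b\ge\mu$ and $Y_t=0$, then by \eqref{eq:min} and $N/n'\ge1/5$ the release is at distance at least $\lambda r\mu/5$ from the minimizer. Its excess loss is then at least $(\lambda r\mu)^2/100$. By Markov's inequality this happens with probability at most $1/10$, so $\varphi(b)\ge9/10$. In the same way, $\varphi(b)\le1/10$ if $\bar b\le-\mu$.

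Since $|\E H(b)-\varphi(b)|\le\tau\le1/10$, all hypotheses of Lemma~\ref{lem:estimate} hold. But $\tau\mu\sqrt Q=1/50$, a contradiction. We conclude that
\[
\alpha=\Omega(r^2\mu^2)=\Omega\left(\frac{T^{1+a}}{n^2q'}\right).
\]
Substituting $T=\Theta((n/q')^{2/(2+a)})$ proves the theorem.
\end{proof}

\section{Robust Unlearning}\label{sec:robust}

A robust algorithm must be correct from almost every state it can be in. Once two instances share a state, this forces their state distributions to keep overlapping, unless some single update is likely to query a place where the instances differ. Evidence that is unlikely to be found in any one update therefore cannot be accumulated over many.

\begin{theorem}[Approximate Robust Unlearning]\label{thm:robust}
There is an absolute constant $c>0$ such that the following holds. Let $\Theta$ be the unit ball, $d\ge24\ln n$, $\epsilon\le1$, $\delta\le10^{-3}$, and $1\le q\le cn$. Every $(\epsilon,\delta)$-robust algorithm with expected cost $q$ has error
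\begin{enumerate}
\item $\Omega(q^{-4})$ for the strongly convex class of Theorem~\ref{thm:lower};
\item $\Omega(q^{-1})$ for convex, $2$-smooth, $1$-Lipschitz losses.
\end{enumerate}
\end{theorem}

Without smoothness, and for exact unlearning, we can determine the optimal error.

\begin{theorem}[Retraining Is Optimal]\label{thm:retrain}
There is an absolute constant $C$ such that the following holds. Let $\Theta$ be the unit ball, let $q$ be an integer with $1\le q\le n/24$, and let $d\ge Cnq^5$. Every exact robust algorithm for $1$-Lipschitz convex losses with worst-case cost $q$ has error $\Omega(1/\sqrt q)$.
\end{theorem}

The matching algorithm discards its state at each update and runs $q$ steps of stochastic gradient descent. It is exact robust and has error $O(1/\sqrt q)$. Both lower bounds use the fact that additions and deletions share the budget $q$. They are proved in Appendices~\ref{app:robust} and~\ref{app:retrain}.

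\appendix
\section{Probabilistic and Combinatorial Tools}

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] \cite{Pin94} If $\xi_1,\dots,\xi_k$ are martingale differences in $\mathbb R^d$ with $\|\xi_j\|\le c$, then $\Pr[\|\sum_j\xi_j\|>c\sqrt{2\ell k}]\le2e^{-\ell}$.
\item[(b)] \cite{BS16} Let $\|p-p'\|\le\Delta$, $0<\epsilon\le1$, $0<\delta\le1/2$, and $\sigma\ge2\Delta\sqrt{2\ln(1/\delta)}/\epsilon$. Then $\mathcal N(p,\sigma^2I_d)$ and $\mathcal N(p',\sigma^2I_d)$ are $(\epsilon,\delta)$-indistinguishable.
\item[(c)] \cite{Bal97} If $v$ is a uniform unit vector in $\mathbb R^d$, $\|\theta\|\le1$, and $t>0$, then $\Pr[\ip v\theta\ge t]\le e^{-dt^2/2}$.
\item[(d)] \cite{BF81} If every column of a real matrix $A$ has $\ell_1$ norm at most $t$, then for every $x\in[0,1]^k$ there is $\hat x\in\{0,1\}^k$ with $\|A(x-\hat x)\|_\infty\le2t$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

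Use phases 1 and 2 of Section~\ref{sec:instance} with $T=\lfloor c_1n/q\rfloor$, where $c_1$ is a small constant and $c$ is much smaller than $c_1$. For the first claim, use the losses given there. For the second, give blanks the loss $0$, keys the loss $-\ip v\theta$, and bit record $k$ the loss $b_k(\ip v\theta-1/2)_+^2$. In both cases $b$ affects only queries in $U_v$, and we fix $v$ satisfying \eqref{eq:hidden}.

\emph{Choosing two instances.} Let $\pi_{ik}$ be the probability, when $b=0$, that update $i$ queries bit record $k$ at a point of $U_v$. Then $\sum_k\pi_{ik}\le q$ for each $i$, and $\sum_{i,k}\pi_{ik}\le2Tq$. At least $N/2$ indices $k$ therefore satisfy $\sum_i\pi_{ik}\le4Tq/N\le1/800$.

Restrict the matrix $(\pi_{ik})$ to these columns, and append a row whose entries all equal $1/800$. Apply Lemma~\ref{lem:tools}(d) to the vector with all entries $1/(200q)$. We obtain a set $S$ of bit records such that
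\[
\sum_{k\in S}\pi_{ik}\le\frac1{100}\quad\text{for every }i,\qquad\qquad |S|\ge\frac N{400q}-4\ge4T .
\]
Let $P_i$ be the law of $s_i$ when $b=0$, and let $P'_i$ be its law when $b$ is the indicator of $S$.

\emph{The states keep overlapping.} We claim that the common part $\min(P_i,P_i')$ has mass at least $1/20$ for every $i$. This holds for $i=0$, because $P_0=P_0'$. Suppose that it holds for $i-1$. Within the common part, the states from which the robust guarantee fails on either instance have mass at most $2\delta$. The states from which update $i$, with $b=0$, queries $S$ in $U_v$ with probability above $1/2$ have mass at most $1/50$. Since $2\delta+1/50<1/20$, some state is of neither kind.

From that state, the two executions of update $i$ agree with probability at least $1/2$ when given the same coins. So for any event $E$, the probability of $E$ in the first and the probability of $E^c$ in the second sum to at least $1/2$. We apply indistinguishability once to pass to the laws of $\A(\D_i)$, and again to pass to $P_i$ and $P_i'$. This gives
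\[
P_i(E)+P_i'(E^c)\ge(1-\delta)\,e^{-\epsilon}\left(e^{-\epsilon}\left(\tfrac12-2\delta\right)-2\delta\right)\ge\frac1{20},
\]
which proves the claim.

\emph{No model suits both instances.} For the first class, \eqref{eq:min} shows that the two minimizers are at distance $\lambda r|S|/n'=\Omega(q^{-2})$. Every model thus has excess loss $\Omega(q^{-4})$ on one instance.

For the second class, put $x=\ip v\theta$. The empirical losses are $-Tx/n'$ and $(-Tx+|S|(x-1/2)_+^2)/n'$. They are minimized at $x=1$ and at some $x\le5/8$, respectively. If $x\le7/8$, the first excess is at least $T/(8n')$. Otherwise the second is at least $|S|/(16n')$. Both bounds are $\Omega(1/q)$.

The final releases on the two instances have a common part of mass at least $1/20$, so both claims follow.\qed

\section{Proof of Theorem~\ref{thm:retrain}}\label{app:retrain}

We find a state that knows nothing about certain directions, and an instance that can reach this state although its solution depends on those directions.

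\emph{The losses.} Let $K=8q$ and $T=\lfloor n/(3K)\rfloor$, so that $n/6\le KT\le n/3$. For $j,l\in[K]$, draw independent uniform unit vectors $v_j$ and $w_{jl}$, each in its own block of $d'=C_2nK^3$ coordinates. Here $C_2$ is a large constant. Write $x_j=\ip{v_j}\theta$ and $y_{jl}=\ip{w_{jl}}\theta$.

The dataset $\D^*$ contains $n$ blanks with loss $0$. For each $j$, it contains $T$ keys of type $j$, with loss $(1/(2\sqrt K)-x_j)_+$. It also contains $K$ groups of $T$ bit records. Given a matrix $b\in\{0,1\}^{KT\times K}$, bit record $k$ in group $l$ has loss
\[
\frac12\Biggl(\sum_{j=1}^Kb_{kj}\Bigl(\frac{x_j}{\sqrt K}-y_{jl}-\frac1{4K}\Bigr)_+^2\Biggr)^{1/2}.
\]
All these losses are nonnegative, convex, and $1$-Lipschitz. They all vanish at the point $\sum_jv_j/(2\sqrt K)+\sum_{j,l}w_{jl}/(4K)$, which lies in $\Theta$.

Let $P_b$ be the law of $\A(\D^*)$. In \emph{history $j$}, we start with the blanks and add the other records, with the keys of type $j$ last. By exactness, every history ends in a state with law $P_b$. The \emph{final update} adds one more blank to $\D^*$.

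\emph{Excluding guesses.} Say that history $j$ \emph{guesses} if, before any key of type $j$ arrives, it queries a point where $|x_j|$ or some $|y_{jl}|$ is at least $1/(32K)$. Until it guesses or such a key arrives, the answers do not depend on $v_j$, on the vectors $w_{jl}$, or on column $j$ of $b$.

Also consider running the final update on instance $b$, starting from a state drawn from $P_0$. Say that it guesses if its release has $|y_{jl}|\ge1/(32K)$ for some $j$ and some group $l$ that it never queries. The law $P_0$ does not depend on any $w_{jl}$. So this execution does not depend on $w_{1l},\dots,w_{Kl}$ until it queries group $l$.

By Lemma~\ref{lem:tools}(c), for each fixed $b$, each of these $K+1$ experiments guesses with probability at most $4n^3\exp(-d'/(2048K^2))$, over the directions and the coins. There are at most $2^{nK}$ matrices $b$. Put $\xi=2^{-(n+1)K}$. If $C_2$ is large enough, we can fix the directions so that the guessing probabilities, summed over all $b$ and all experiments, total at most $\xi/100$.

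\emph{Choosing a state.} Take densities with respect to $\sum_bP_b$, and let $p_b$ be the density of $P_b$. Let $p^*_{b,j}$ be the density of the last state of history $j$, restricted to the event that the history guesses. Let $p^R_{b,j}$ be its density restricted to the event that the history does not guess and that $R$ is the set of bit records queried during its last $T$ updates. Only sets with $|R|\le Tq$ occur. Almost everywhere,
\begin{equation}\label{eq:density}
p_b=p^*_{b,j}+\sum_{|R|\le Tq}p^R_{b,j},\qquad\text{and}\qquad p^R_{b,j}=p^R_{b',j}
\end{equation}
whenever $b$ and $b'$ differ only in column $j$, in rows outside $R$. The second identity holds because on this event the two executions, given the same coins, receive the same answers.

Choose a state $s$ with $p_0(s)>0$ such that, for all $b$ and $j$:
\begin{enumerate}
\item[(i)] the identities \eqref{eq:density} hold at $s$;
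\item[(ii)] if $p_b(s)>0$, the final update from $s$ on instance $b$ has exactly the law of retraining;
\item[(iii)] $p^*_{b,j}(s)\le\xi p_0(s)$;
\item[(iv)] the final update from $s$ on instance $b$ guesses with probability at most $1/2$.
\end{enumerate}
Such a state exists. Condition (i) fails only on a null set, and by robustness so does (ii). By Markov's inequality, (iii) and (iv) fail on sets of $P_0$-measure at most $1/100$ and $1/50$.

\emph{Changing the instance.} Starting from $b^0=0$, we construct $b^1,\dots,b^K$ with
\[
p_{b^j}(s)\ge2^{-(n+1)j}p_0(s).
\]
Suppose that $b=b^{j-1}$ has been constructed. By (iii), $p^*_{b,j}(s)\le p_b(s)/2$. There are at most $2^n$ sets $R$, so one of them has $p^R_{b,j}(s)\ge2^{-n-1}p_b(s)$. Obtain $b^j$ by setting column $j$ to one outside $R$. The required bound follows from \eqref{eq:density}.

In $b^K$, each column is zero for at most $Tq=KT/8$ bit records. Moreover $p_{b^K}(s)>0$. By (ii), the final update from $s$ on this instance has expected excess loss at most the algorithm's error $\alpha$.

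\emph{Bounding the loss.} The final update queries at most $q=K/8$ groups. By (iv), with probability at least $1/2$ its release has $|y_{jl}|<1/(32K)$ for every $j$ and every other group $l$. Consider such a release.

If at least half the indices $j$ have $x_j<3/(8\sqrt K)$, the keys have total loss at least $KT/(16\sqrt K)$. Otherwise, at least half have $x_j\ge3/(8\sqrt K)$. For each such $j$, at least $3KT/4$ bit records have $b^K_{kj}=1$ and lie in an unqueried group. For these records,
\[
\frac{x_j}{\sqrt K}-y_{jl}-\frac1{4K}\ge\frac3{32K}.
\]
Since $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt K$ on $\mathbb R^K$, the bit records then have total loss $\Omega(KT/\sqrt K)$.

In both cases the average loss is $\Omega(1/\sqrt K)$, while the optimum is zero. Hence $\alpha=\Omega(1/\sqrt q)$.\qed

\end{document}
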